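# Delay-Driven Exploration in Generalized Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generalized linear contextual bandits whose rewards arrive after long random delays, such as exponential delays with mean proportional to the horizon $T$. We show that these delays can replace the exploration mechanisms of upper confidence bounds and Thompson sampling. Our algorithm periodically fits a model to the rewards that have just arrived and acts greedily for the average of its fits. After a warm-up of $\tilde O(\sqrt T)$ rounds it uses no bonus and no randomization. Its expected regret is $\tilde O(\sqrt T)$, with no covariate diversity or margin condition. In dimension $d$, with polynomially many actions and a well-conditioned warm-up, the bound is $\tilde O(d\sqrt T)$. The averaging matters: under the same delays, acting greedily for the usual maximum likelihood estimator can cost $\tilde\Omega(T^{2/3})$. The upper bound extends to Markov delays. If rewards may be held back, the same rule attains the minimax dependence on every delay distribution, up to logarithms, including the case of no delay.

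## 1 Introduction

A recommendation engine must learn what its users like while it serves them. Contextual bandits are the standard model of this task, and their theory rests on deliberate exploration. Upper confidence bound (UCB) algorithms give a bonus to uncertain actions, and Thompson sampling (TS) randomizes the model. A simpler practice is to refit a model from time to time and serve whatever it ranks first. This greedy rule can fail permanently, because a good action with an unlucky start is dropped and its estimate is never corrected.

Feedback in these systems is also slow. Blanchet, Xu and Zhou [7] stress that decisions take milliseconds while purchases take days, and that the delays measured by Chapelle [8] are close to exponential. In a campaign of a few weeks, the mean delay $\mu$, counted in rounds, is then a fixed fraction of $T$. Regret bounds expressed through $\mu$ become linear in $T$.

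However, long random delays also weaken the usual argument against greedy decisions. A dropped action still has rewards in transit, so its estimate keeps moving. We ask whether this effect alone can provide the exploration that a contextual bandit needs. It can, provided that the data are combined in a nearly unbiased way.

### 1.1 Related Work

**Delayed feedback.** For generalized linear contextual bandits, [7] analyze delayed versions of UCB and TS. They obtain $\tilde O(d\sqrt T+\sqrt{\mu dT})$ plus terms that depend on the tail, and they also treat dependent delays. Howson, Pike-Burke and Filippi [11] prove $\tilde O(d\sqrt T+d^{3/2}\mu)$. Bounds in terms of the delay quantiles $Q(q)$ are known for multi-armed bandits [18, 25]. For linear bandits with a fixed finite action set, Schlisselberg, Zhang and Mansour [21] prove $\tilde O(\min_q\{\sqrt{dT/q}+Q(q)\})$. For exponential delays with $\mu\asymp T$, this is of order $T^{2/3}$. All these algorithms explore deliberately.

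**Greedy algorithms.** Greedy rules have low regret when the contexts are diverse, smoothed or anti-concentrated [6, 16, 17, 20]. Without such structure they can have linear regret [5, 22]. Closest in spirit to our work, Immorlica, Mao, Slivkins and Wu [12] obtain near-optimal regret from myopic agents by showing different agents carefully designed parts of the history. Their result concerns a constant number of unrelated arms. We know of no published $\tilde O(\sqrt T)$ guarantee for a greedy rule under general context distributions.

**Techniques.** Fitting each batch separately to avoid the bias of adaptive data is used for inference by Zhang, Janson and Murphy [26]. Sampling from a mixture of past policies appears, together with bonuses, in policy cover methods [3]. Buffering delayed rewards appears in [14]. Our upper bound builds on the be-the-leader inequality [15], determinant doubling [1], and the analysis of follow-the-leader for curved losses [10]. Our counterexample exploits the bias of adaptively collected data [19], which Hamidi and Bayati [9] used against linear TS.

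### 1.2 Our Contributions

First, we introduce Delayed Averaged Greedy (DAG). Under long independent delays, and for fixed link, noise and norm parameters, its expected regret is
$$\tilde O\Big(\big(\sigma_0^{-2}+d\sqrt{\min\{d,\log K\}}\big)\sqrt T\Big)$$
(Theorem 2). Here $K\le\infty$ is the number of actions, and $\sigma_0^2$ bounds from below the smallest eigenvalue of the warm-up design. This eigenvalue condition, also used in [7], is our only requirement on the context distribution. It allows fixed action sets and arbitrarily small gaps. When $\sigma_0^{-2}\asymp d$, our bound has the order of the frequentist bounds for linear TS *without* delays [2, 4]. The proof uses neither optimism nor anti-concentration.

Second, we show that long delays do not rescue the standard greedy algorithm. In a Gaussian linear model of polylogarithmic dimension, greedy play for the pooled maximum likelihood estimator (MLE) has regret $\tilde\Omega(T^{2/3})$ (Theorem 3). DAG has regret $\tilde O(\sqrt T)$ on the same instance.

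Third, we extend the upper bound to Markov delays (Theorem 4). By holding rewards back, we also extend it to iid delays with any distribution, and we give a lower bound that matches its dependence on that distribution (Theorem 5). For geometric delays with any mean $\mu\le T^2$, the rate is $\sqrt{T+\mu}$.

## 2 Problem Setup

We write $\mathbb B^d$ for the Euclidean unit ball, $\|x\|_A=\sqrt{x^\top Ax}$, and $\preceq$ for the semidefinite order. Unless stated otherwise, $C$ is a universal constant that may change from line to line. We assume $T\ge3$.

### 2.1 Generalized Linear Contextual Bandits

**Decision procedure.** In round $t\in[T]$ the agent sees a context $\mathcal X_t$, which is a nonempty compact subset of $\mathbb B^d$ with at most $K\le\infty$ points. Contexts are iid from an unknown distribution $\gamma$. The agent selects $X_t\in\mathcal X_t$. Ties in any maximization are broken by a fixed measurable rule.

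**Rewards.** The reward $Y_t$ is drawn, with fresh randomness, from a distribution that depends only on $X_t$. It satisfies
$$Y_t=g(X_t^\top\theta^*)+\epsilon_t,\qquad \mathbb E[e^{y\epsilon_t}\mid X_t]\le e^{y^2\sigma^2/2}\quad(y\in\mathbb R).$$
The function $g$ is known and $\theta^*$ is unknown.

**Performance criterion.** The regret is
$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}g(x^\top\theta^*)-g(X_t^\top\theta^*)\Big).$$

**Assumption 1 (Model).**

- $\|\theta^*\|\le S$.
- On $[-S,S]$, $g$ is twice differentiable, with $0<\kappa\le\dot g\le L_g$ and $|\ddot g|\le M_g$.
- The agent has a possibly randomized warm-up policy $\pi_0$ whose choice $X$ satisfies $\Sigma_0:=\mathbb E[XX^\top]\succeq\sigma_0^2I$, where $\sigma_0>0$.

For uniform $\pi_0$, the last item is the eigenvalue condition of [7]. It says nothing about the actions that a greedy policy selects.

### 2.2 The Delay Model

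The reward of round $t$ is revealed, with its timestamp, at the end of round $t+D_t$, where $D_t\in\{0,1,\dots,\infty\}$. The sequence $(D_t)$ is independent of the contexts and of the randomness in the rewards and in $\pi_0$. Our main regime is the following.

**Assumption 2 (Long delays).** The delays are independent, and for constants $0<c_1\le c_2$,
$$c_1/T\le\mathbb P(D_t=k)\le c_2/T\qquad(t\in[T],\ 0\le k<T).\tag{1}$$

Geometric delays with mean proportional to $T$ satisfy (1). Nothing is assumed beyond the horizon, so the tails may be heavy and some rewards may never arrive.

## 3 Delayed Averaged Greedy (DAG)

### 3.1 Window Estimators

Fix integers $b,w\ge1$. Cut $[T]$ into consecutive windows of $b$ rounds, labelled $\mathcal I_{-w},\dots,\mathcal I_0,\mathcal I_1,\dots,\mathcal I_{J+1}$. The last may be shorter. The windows up to $\mathcal I_1$ form the warm-up. If they cover the horizon, all our upper bounds are trivial, so we assume $J\ge1$.

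For $0\le j\le J$, the *natural batch* contains the earlier rounds whose rewards arrive during window $j$:
$$B_j=\Big\{s\in\bigcup_{i<j}\mathcal I_i:\ s+D_s\in\mathcal I_j\Big\}.$$

More generally, a *schedule* is a family of disjoint sets $B_j\subseteq\bigcup_{i<j}\mathcal I_i$, determined by the observed arrival times alone, such that the rewards of $B_j$ have arrived by the end of $\mathcal I_j$. A schedule is **$(m,\rho)$-spread** if
$$m\le|B_j\cap\mathcal I_i|\le\rho m\qquad(0\le j\le J,\ -w\le i<j).$$
In words, every batch hears from every earlier window.

Let $\dot\varphi=g$ and $\ell_j(\theta)=\sum_{s\in B_j}\big(\varphi(X_s^\top\theta)-Y_sX_s^\top\theta\big)$. The *pilot* is the pooled (quasi-)MLE
$$\tilde\theta_j\in\arg\min_{\|\theta\|\le S}\ \sum_{i=0}^j\ell_i(\theta).\tag{2}$$
For $j\ge1$, the *window estimate* is one Newton step on the new batch:
$$\hat\theta_j=\tilde\theta_{j-1}+H_j^{-1}\sum_{s\in B_j}\big(Y_s-g(X_s^\top\tilde\theta_{j-1})\big)X_s,\qquad H_j=\sum_{s\in B_j}\dot g(X_s^\top\tilde\theta_{j-1})X_sX_s^\top.\tag{3}$$
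If $H_j$ is singular, set $\hat\theta_j=0$.

### 3.2 Algorithm

> **Algorithm 1 (DAG).** Input: $b$ and $w$.
>
> 1. Follow $\pi_0$ through window $\mathcal I_1$. Compute $\tilde\theta_0$ by (2).
> 2. For $j=1,\dots,J$:
>    - **Update statistics.** At the end of $\mathcal I_j$, compute $\hat\theta_j$ by (3) and $\tilde\theta_j$ by (2).
>    - **Average.** Set $\bar\theta_j=(\hat\theta_1+\dots+\hat\theta_j)/j$.
>    - **Select actions.** In each round $t\in\mathcal I_{j+1}$, play $X_t\in\arg\max_{x\in\mathcal X_t}x^\top\bar\theta_j$.

**Remark 1.** For a linear model the pilot cancels in (3), and $\hat\theta_j$ is the least squares fit on $B_j$. DAG is then greedy for an average of least squares fits. It needs no knowledge of $\sigma$ or $S$.

**Remark 2.** Under Assumption 2, the expected number of rewards received by round $t$ is at most $c_2t^2/T$. Every algorithm therefore starts with about $\sqrt T$ rounds without data. Our warm-up is longer than this by a factor of order $\sigma_0^{-2}\sqrt{\log(dT)}$. Its rewards determine $\theta^*$ only to accuracy about $T^{-1/4}$, which by itself would guarantee regret of order $T^{3/4}$.

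### 3.3 Preliminary Analysis

In this subsection we condition on the delays, so the schedule is fixed. Put
$$m_0=\lceil24\log(2dT)\rceil,\qquad \Lambda=\min\{d,\log K\}+\log T.$$

Let $\mathcal G_j$ be generated by the contexts and actions through $\mathcal I_j$ and the rewards of $B_0,\dots,B_{j-1}$. No reward of $B_j$ is used before the end of $\mathcal I_j$. Hence, given $\mathcal G_j$, the noises $(\epsilon_s)_{s\in B_j}$ are independent, centered and $\sigma$-sub-Gaussian.

For $k\ge1$, let $\Sigma_k$ be the second moment matrix, over a fresh context, of the action that is greedy for $\bar\theta_k$. Define
$$U_k=w\Sigma_0+\sum_{i=1}^k\Sigma_i\qquad(k\ge0).$$
The matrix $U_k$ is $\mathcal G_{k+1}$-measurable. If $w\ge\sigma_0^{-2}$, then
$$I\preceq U_0,\qquad 0\preceq U_k-U_{k-1}\preceq I.\tag{4}$$

**Proposition 1 (Properties of the window estimates).** *Suppose that Assumption 1 holds, $w\ge\sigma_0^{-2}$, and the schedule is $(m,\rho)$-spread with $m\ge m_0$. There are an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-1/T$ and $\mathcal G_{j+1}$-measurable vectors $\xi_j,\beta_j$ with the following properties.*

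1. *On $\mathcal E$, we have $\hat\theta_j=\theta^*+\xi_j+\beta_j$ for all $j\in[J]$.*
2. *With $\bar\sigma^2=6\sigma^2/(\kappa^2m)$, every $x\in\mathbb R^d$ satisfies*
$$\mathbb E[\exp(x^\top\xi_j)\mid\mathcal G_j]\le\exp\big(\tfrac12\bar\sigma^2\|x\|^2_{U_{j-1}^{-1}}\big).$$
3. *The total bias satisfies*
$$\sum_{j=1}^J\mathbb E\|\beta_j\|\le \frac{CM_g\rho^{3/2}\sigma^2d\log^{3/2}T}{\kappa^3m}.$$

The proof is in Appendix C. Part 2 is where the delays act: a policy played in one window lowers the variance of all later window estimates in the directions it uses.

The next proposition is deterministic and is the key step. Applying be-the-leader one window at a time would lose a factor $\sqrt J$. We apply it between neighboring blocks of windows instead, using only $O(d\log^2T)$ blocks.

**Proposition 2 (Be-the-leader over blocks).** *Let $J<T$, let $\mathcal X\subseteq\mathbb B^d$ be compact, and let $U_0,\dots,U_J$ satisfy (4). Write $Z_k=\sum_{j=1}^k(\theta^*+\xi_j+\beta_j)$. Let $x_k$ maximize $x^\top Z_k$ and let $x^*$ maximize $x^\top\theta^*$ over $\mathcal X$. Put $r_k=(x^*-x_k)^\top\theta^*$. Suppose that $\Gamma\ge0$ satisfies*
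$$x^\top\sum_{j=i+1}^k\xi_j\le\Gamma\sqrt{k-i}\,\|x\|_{U_i^{-1}}\qquad(x\in\mathcal X,\ 0\le i<k\le J).\tag{5}$$
*Then*
$$\sum_{k=1}^Jr_k\le C\Gamma\sqrt d\,\log T\,\Big(\sum_{k=1}^J\|x_k\|^2_{U_k^{-1}}\Big)^{1/2}+12\sum_{j=1}^J\|\beta_j\|-4\,x^{*\top}\sum_{j=1}^J\xi_j.\tag{6}$$

*Proof.* **Step 1: blocks.** Set $a_0=0$. Let $a_{q+1}$ be the first $k>a_q$ with $\det U_k>2\det U_{a_q}$, or $J$ if there is none. Call $(a_q,a_{q+1}]$ an epoch. Since $U_J\preceq(1+J)U_0$, there are at most $1+d\log_2T$ epochs.

For $a_q\le k<a_{q+1}$, the eigenvalues of $U_{a_q}^{-1}U_k$ are at least 1 and have product at most 2. Thus $U_k\preceq2U_{a_q}$. By (4), one more step at most doubles $U_k$, so
$$U_k\preceq4U_i\qquad(a_q\le i\le k\le a_{q+1}).\tag{7}$$

We split each epoch into consecutive blocks. An epoch of length 1 is one block. For length $h\ge2$, take the largest $p$ with $2(2^p-1)\le h$, and start from the sizes
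$$1,2,\dots,2^{p-1},\ 2^{p-1},\dots,2,1.$$
The remainder is less than $2^{p+1}$. Split it into at most two parts of size at most $2^p$, and insert these in sorted order into the rising half.

This partitions $[J]$ into blocks $P_1,\dots,P_n$ with $n\le Cd\log^2T$. Put $P_0=\{0\}$. Neighboring sizes differ by a factor of at most 2, and every epoch begins and ends with a singleton. In particular $P_n=\{J\}$, and (7) applies whenever $i\in P_{l-1}$ and $k\in P_l$.

**Step 2: a potential.** Let $\Phi_0=0$ and $\Phi_k=x_k^\top Z_k-k\,x^{*\top}\theta^*$. For $i<k$ we have $x_k^\top Z_i\le\max_{x\in\mathcal X}x^\top Z_i$, which gives
$$\Phi_k-\Phi_i\le-(k-i)r_k+x_k^\top\sum_{j=i+1}^k(\xi_j+\beta_j).\tag{8}$$
Comparing $x_J$ with $x^*$ gives
$$\Phi_J\ge x^{*\top}\sum_{j=1}^J(\xi_j+\beta_j).\tag{9}$$

**Step 3: averaging.** Let $\bar\Phi_l$ be the mean of $\Phi$ over $P_l$, and set $\beta_0=0$. Average (8) over $(i,k)\in P_{l-1}\times P_l$. For fixed $k$, the mean of $k-i$ is at least $|P_{l-1}|/2\ge|P_l|/4$. Also $k-i\le3|P_l|$ and $r_k\ge0$. By (5), (7) and Cauchy–Schwarz,
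$$\bar\Phi_l-\bar\Phi_{l-1}\le-\frac14\sum_{k\in P_l}r_k+2\sqrt3\,\Gamma\Big(\sum_{k\in P_l}\|x_k\|^2_{U_k^{-1}}\Big)^{1/2}+\sum_{j\in P_{l-1}\cup P_l}\|\beta_j\|.$$
Sum over $l$. The left side telescopes to $\Phi_J$. Cauchy–Schwarz over the $n$ blocks, together with (9), gives (6). ∎

On a given run the last term of (6) may be large, since the optimal action may be badly underestimated. Its expectation is zero, however. This fact takes the place of optimism in our analysis.

### 3.4 Regret Bounds

**Theorem 1 (Any spread schedule).** *Under the conditions of Proposition 1, and conditionally on the delays, DAG satisfies*
$$\mathbb E R_T\le CL_g\,b\left(Sw+\frac{\sigma d\sqrt\Lambda\,\log^{3/2}T}{\kappa\sqrt m}+\frac{M_g\rho^{3/2}\sigma^2d\log^{3/2}T}{\kappa^3m}\right).$$

Theorem 1 assumes nothing about the dependence among the delays. To state its consequences, define
$$\Xi_1=L_gS\sigma_0^{-2}\sqrt{\log(dT)},\qquad \Xi_2=L_g\,d\left(\frac\sigma\kappa\sqrt\Lambda\,\log^{3/2}T+\frac{M_g\sigma^2}{\kappa^3}\log T\right).$$
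From now on $w=\lceil\sigma_0^{-2}\rceil$.

**Theorem 2 (Long delays).** *Suppose that Assumptions 1 and 2 hold. Run DAG with the natural batches and $b=\lceil\sqrt{2m_0T/c_1}\rceil$. Then*
$$\mathbb ER_T\le C(c_1,c_2)\,(\Xi_1+\Xi_2)\sqrt T.$$

Theorem 1 follows by taking expectations in (6). Theorem 2 follows because each window sends about $b^2/T$ rewards to each later window. Both proofs are in Appendix C.

## 4 Greedy Decisions with the Pooled MLE

The usual greedy algorithm follows $\pi_0$ for $\tau$ rounds. In each later round it is greedy for the MLE computed from all rewards received so far. We call it Pooled Greedy. It is the delayed UCB algorithm of [7] with the bonus removed. By Remark 2, $\tau$ must be at least of order $\sqrt T$ for the data to determine the MLE.

**Theorem 3 (Pooled Greedy fails).** *Suppose that Assumption 2 holds, $T$ is large enough in terms of $c_1,c_2$, and $\sqrt T\log^{18}T\le\tau\le T$. There is a linear instance with standard Gaussian noise, compact action sets, $d=\lceil\log^{10}T\rceil+2$, $S=2$ and $\Sigma_0=I/d$, on which Pooled Greedy satisfies*
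$$\mathbb ER_T\ge c\,\frac{\tau+T/\sqrt\tau}{\log^5T}\ge c\,\frac{T^{2/3}}{\log^5T}.$$
*Here $c>0$ depends only on $c_1,c_2$.*

On this instance Theorem 2 gives DAG regret $\sqrt T\,\mathrm{polylog}(T)$.

The construction offers a family of small actions, among which a greedy agent picks one aligned with its current estimation error. The pooled fit later treats this choice as if it had been independent of the error. This pushes down the estimated value of an optimal action at every time scale, so that the action is never tried again. DAG avoids the effect because each window estimate uses noise that has not yet influenced any decision. The proof is in Appendix C.

## 5 Extensions: Dependent and General Delays

### 5.1 Markov Delays

**Theorem 4.** *Suppose that Assumption 1 holds. Let $(D_t)$ be a stationary Markov chain with absolute spectral gap $1-\lambda>0$, whose marginal satisfies (1). Run DAG with the natural batches and $b=\lceil\sqrt{6m_0T/(c_1(1-\lambda))}\rceil$. Then*
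$$\mathbb ER_T\le C(c_1,c_2)\Big(\frac{\Xi_1}{\sqrt{1-\lambda}}+\Xi_2\Big)\sqrt T.$$

Thus the dependence affects only the warm-up term.

### 5.2 Arbitrary Delay Distributions

Short or concentrated delays do not spread the rewards, but the agent can spread them by waiting. In the *hold-back schedule*, $B_j$ takes from each earlier window the $m_0$ unused rewards that arrived first, or all of them if fewer are available. Ties are broken by timestamp.

For iid delays, write $F(x)=\mathbb P(D_1<x)$ and define
$$b_*=\max_{x\in[T]}\min\big\{x,\sqrt{x/F(x)}\big\},$$
with the convention $x/0=\infty$.

**Theorem 5.** *Let the delays be iid with any distribution.*

1. *Suppose that Assumption 1 holds and $\bar b\ge b_*$. DAG with the hold-back schedule and $b=\lceil\sqrt{2m_0}\,\bar b\rceil$ satisfies $\mathbb ER_T\le C(\Xi_1+\Xi_2)\,\bar b$.*
2. *Every algorithm has $\mathbb ER_T\ge b_*/4$ on some linear instance with $d=1$, $K=2$ and $S=\sigma=\sigma_0=1$.*

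Some values of $b_*$, up to constant factors, are as follows.

| Delay | $b_*$ |
|---|---|
| None | $\sqrt T$ |
| Constant $\mu$ | $\min\{T,\ \sqrt T+\mu\}$ |
| Geometric with mean $\mu$ | $\min\{T,\ \sqrt{T+\mu}\}$ |

The first row concerns the classical problem. With immediate feedback, a greedy rule attains $\tilde O(\sqrt T)$ regret by delaying its own data.

## 6 Conclusion

Long random delays make each batch of feedback a sample from all past policies. When the batches are fitted separately and the fits are averaged, this gives a greedy agent the optimal dependence on the horizon, up to logarithms. Pooling the same data can lose a polynomial factor.

The guarantee has limits. It holds in expectation, it uses iid contexts and exogenous delays, and the window length depends on the horizon and on the scale of the delays. Even with a well-conditioned warm-up, its dependence on the dimension is about $\sqrt d$ above the minimax rate. We do not know whether a similar result holds for general policy classes.

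## Appendix A: Table of Parameters

| Notation | Definition |
|---|---|
| $d,\ K,\ T$ | dimension, number of actions, horizon |
| $S,\ \sigma$ | norm bound for $\theta^*$, noise level |
| $\kappa,\ L_g,\ M_g$ | bounds on the derivatives of $g$ |
| $\sigma_0^2$ | eigenvalue bound for the warm-up design |
| $c_1,\ c_2$ | bounds on the delay probabilities in (1) |
| $b,\ w+2,\ J$ | window length, warm-up windows, greedy windows |
| $m,\ \rho$ | spread parameters |
| $\tilde\theta_j,\ \hat\theta_j,\ \bar\theta_j$ | pilot, window estimate, running average |

## Appendix B: Auxiliary Results

We use the scalar Chernoff and Bernstein inequalities and the standard bounds for maxima of sub-Gaussian variables [24]. We also use the following three results.

**Lemma 1 (after Tropp [23]).** *Let $Z_1,\dots,Z_n$ be adapted $d\times d$ matrices with $0\preceq Z_s\preceq I$. Put $A=\sum_sZ_s$ and $\bar A=\sum_s\mathbb E[Z_s\mid\text{past}]$. For $u>0$, with probability at least $1-2de^{-u}$,*
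$$(1-e^{-1})\bar A-uI\preceq A\preceq(e-1)\bar A+uI.$$

*Proof.* Lieb's theorem gives $\mathbb E\operatorname{tr}\exp(H+Z)\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z)$ for fixed symmetric $H$; see [23]. For real $y$ and $0\preceq Z\preceq I$, convexity gives $\log\mathbb Ee^{yZ}\preceq(e^y-1)\mathbb EZ$. Applying these conditionally, one step at a time, yields $\mathbb E\operatorname{tr}\exp(yA-(e^y-1)\bar A)\le d$. Now use Markov's inequality with $y=\pm1$. ∎

**Lemma 2 ([1, Theorem 1] in dimension one).** *Let $y_s$ be predictable, let $\epsilon_s$ be conditionally 1-sub-Gaussian, and put $V_n=1+\sum_{s\le n}y_s^2$. With probability at least $1-\delta$, for all $n$,*
$$\Big(\sum_{s\le n}y_s\epsilon_s\Big)^2\le2V_n\log\big(\sqrt{V_n}/\delta\big).$$

**Lemma 3 ([13]).** *Let $(D_s)$ be a stationary Markov chain with absolute spectral gap $1-\lambda>0$. Let $f_s$ be finitely many centered functions with $|f_s|\le1$, and put $v=\sum_s\mathbb Ef_s(D_s)^2$. For $x>0$,*
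$$\mathbb P\Big(\Big|\sum_sf_s(D_s)\Big|>x\Big)\le2\exp\Big(-\frac{(1-\lambda)x^2}{4v+10x}\Big).$$

## Appendix C: Missing Proofs

### Proof of Proposition 1

**The batch designs.** Let $A_j=\sum_{s\in B_j}X_sX_s^\top$. Given the past, an action in window $i$ has second moment $\Sigma_{\max(i-1,0)}$. The predictable counterpart of $A_j$ is therefore
$$\bar A_j=\sum_{i<j}|B_j\cap\mathcal I_i|\,\Sigma_{\max(i-1,0)}.$$
Write $j^-=\max(j-2,0)$. Since the schedule is spread,
$$mI\preceq mU_{j^-}\preceq\bar A_j\preceq\rho m(U_{j^-}+2\Sigma_0)\preceq3\rho mU_{j^-}.$$

Let $\mathcal E_j\in\mathcal G_j$ be the event that $\frac12\bar A_i\preceq A_i\preceq2\bar A_i$ for all $0\le i\le j$. Put $\mathcal E=\mathcal E_J$. Lemma 1 with $u=m/8$ gives $\mathbb P(\mathcal E^c)\le2dTe^{-m/8}\le1/T$. By (4) we have $U_j\preceq3U_{j^-}$, so on $\mathcal E_j$,
$$A_j\succeq\tfrac m2I,\qquad A_j\succeq\tfrac m6U_j,\qquad A_j\preceq6\rho mU_{j-1}\preceq36\rho A_{j-1}\quad(\text{the last for }j\ge1).\tag{10}$$

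**Parts 1 and 2.** Put $e_j=\tilde\theta_j-\theta^*$ and $\zeta_j=\sum_{s\in B_j}\epsilon_sX_s$. For $s\in B_j$, Taylor's theorem gives
$$g(X_s^\top\theta^*)-g(X_s^\top\tilde\theta_{j-1})=-\dot g(X_s^\top\tilde\theta_{j-1})X_s^\top e_{j-1}+q_s,\qquad|q_s|\le\tfrac{M_g}2(X_s^\top e_{j-1})^2.$$
On $\mathcal E_j$ define
$$\xi_j=H_j^{-1}\zeta_j,\qquad\beta_j=H_j^{-1}\sum_{s\in B_j}q_sX_s.$$
Off $\mathcal E_j$, set both to zero. Substituting in (3) proves part 1.

Since $H_j\succeq\kappa A_j$, on $\mathcal E_j$ we have
$$\sum_{s\in B_j}(x^\top H_j^{-1}X_s)^2=x^\top H_j^{-1}A_jH_j^{-1}x\le\kappa^{-2}\|x\|^2_{A_j^{-1}}.\tag{11}$$
The coefficients $x^\top H_j^{-1}X_s$ are $\mathcal G_j$-measurable, and $A_j\succeq\frac m6U_{j-1}$. Part 2 follows from the conditional independence of the noises.

**The pilot.** Let $W_j=\sum_{i\le j}A_i$, $\mathcal L_j=\sum_{i\le j}\ell_i$ and $\Psi_j=\mathcal L_j(\theta^*)-\mathcal L_j(\tilde\theta_j)$. On the ball of radius $S$, the Hessian of $\ell_j$ is at least $\kappa A_j$. Also $\nabla\ell_j(\theta^*)=-\zeta_j$. Together with the optimality of the pilots, this gives
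$$\begin{aligned}
\Psi_j&\ge\tfrac\kappa2\|e_j\|^2_{W_j},\\
\ell_j(\tilde\theta_j)&\ge\ell_j(\theta^*)-\zeta_j^\top e_j+\tfrac\kappa2\|e_j\|^2_{A_j},\\
\mathcal L_{j-1}(\tilde\theta_j)&\ge\mathcal L_{j-1}(\tilde\theta_{j-1})+\tfrac\kappa2\|e_j-e_{j-1}\|^2_{W_{j-1}}.
\end{aligned}$$
Add the last two inequalities and complete the square in $e_j-e_{j-1}$. For $j\ge1$, on $\mathcal E_j$,
$$\Psi_j+\tfrac\kappa2\|e_j\|^2_{A_j}\le\Psi_{j-1}+\zeta_j^\top e_{j-1}+\tfrac1{2\kappa}\|\zeta_j\|^2_{W_{j-1}^{-1}}.\tag{12}$$
On $\mathcal E_0$, the first two inequalities give $\frac\kappa2\|e_0\|^2_{A_0}\le\Psi_0\le\frac1{2\kappa}\|\zeta_0\|^2_{A_0^{-1}}$. The right side has conditional mean at most $\sigma^2d/(2\kappa)$.

Given $\mathcal G_j$, the term $\zeta_j^\top e_{j-1}$ has mean zero. On $\mathcal E_j$,
$$\mathbb E\big[\|\zeta_j\|^2_{W_{j-1}^{-1}}\mid\mathcal G_j\big]\le\sigma^2\operatorname{tr}(W_{j-1}^{-1}A_j)\le37\rho\sigma^2\log\frac{\det W_j}{\det W_{j-1}}.$$
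Here we used $A_j\preceq36\rho W_{j-1}$ and $y\le(1+y)\log(1+y)$. On $\mathcal E_0$ we have $I\preceq W_0\preceq W_J\preceq TI$, so the logarithms sum to at most $d\log T$.

Multiply (12) by $\mathbf 1_{\mathcal E_j}$, use $\mathbf 1_{\mathcal E_j}\Psi_{j-1}\le\mathbf 1_{\mathcal E_{j-1}}\Psi_{j-1}$, take expectations and sum. With $V=C\rho\sigma^2\kappa^{-2}d\log T$, we obtain
$$\max_j\mathbb E\big[\mathbf 1_{\mathcal E_j}\|e_j\|^2_{W_j}\big]\le V,\qquad\sum_{j=0}^J\mathbb E\big[\mathbf 1_{\mathcal E_j}\|e_j\|^2_{A_j}\big]\le V.\tag{13}$$
On $\mathcal E_j$ we have $W_j\succeq\frac m2(j+1)I$, so
$$\sum_{j=0}^J\mathbb E\big[\mathbf 1_{\mathcal E_j}\|e_j\|^2\big]\le\frac{CV\log T}m.\tag{14}$$

**Part 3.** By Cauchy–Schwarz, (11) and (10), on $\mathcal E_j$,
$$\|\beta_j\|\le\frac{\sqrt2}{\kappa\sqrt m}\Big(\sum_{s\in B_j}q_s^2\Big)^{1/2}\le\frac{M_g}{\kappa\sqrt m}\|e_{j-1}\|\,\|e_{j-1}\|_{A_j}\le\frac{6M_g\sqrt\rho}{\kappa\sqrt m}\|e_{j-1}\|\,\|e_{j-1}\|_{A_{j-1}}.$$
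Sum over $j$ and apply Cauchy–Schwarz with (13) and (14). This gives
$$\sum_j\mathbb E\|\beta_j\|\le \frac{CM_g\sqrt\rho\,V\sqrt{\log T}}{\kappa m},$$
which is the claimed bound. ∎

### Proof of Theorem 1

Draw $\mathcal X\sim\gamma$ independently of the run. Let $x_k$ and $x^*$ be its greedy actions for $\bar\theta_k$ and $\theta^*$, and put $r_k=(x^*-x_k)^\top\theta^*\in[0,2S]$. The contexts of $\mathcal I_{k+1}$ are independent of $\bar\theta_k$, so
$$\mathbb ER_T\le2SL_g(w+2)b+L_g\,b\,\mathbb E\sum_{k=1}^Jr_k.\tag{15}$$

Let $\Gamma$ be the smallest nonnegative number satisfying (5). Fix $i<k$ and condition on $\mathcal X$ and $\mathcal G_{i+1}$. For any $x\ne0$ determined by these, Proposition 1(2) and the monotonicity of $U_j$ show that
$$\frac{x^\top\sum_{j=i+1}^k\xi_j}{\sqrt{k-i}\,\|x\|_{U_i^{-1}}}$$
is $\bar\sigma$-sub-Gaussian.

If $K<\infty$, then $\Gamma$ is bounded by the largest absolute value of at most $T^2K$ such variables. In all cases, the supremum over $x\ne0$ is at most twice the maximum over $x=U_i^{1/2}y$, where $y$ ranges over a $\frac12$-net of the unit sphere with at most $5^d$ points. Hence
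$$\mathbb E\Gamma^2\le C\bar\sigma^2\Lambda.$$

Averaging over $\mathcal X$ first gives
$$\mathbb E\sum_k\|x_k\|^2_{U_k^{-1}}=\mathbb E\sum_k\operatorname{tr}(U_k^{-1}\Sigma_k)\le\mathbb E\log\frac{\det U_J}{\det U_0}\le d\log T.$$

By Proposition 1(2), the variable $N=x^{*\top}\sum_j\xi_j$ satisfies $\mathbb EN=0$ and $\mathbb EN^2\le J\bar\sigma^2$. Therefore
$$-\mathbb E[\mathbf 1_{\mathcal E}N]=\mathbb E[\mathbf 1_{\mathcal E^c}N]\le\bar\sigma\sqrt{J/T}\le\bar\sigma.$$

On $\mathcal E$, apply Proposition 2. The complement contributes at most $2SJ/T\le2S$. By Cauchy–Schwarz,
$$\mathbb E\sum_kr_k\le C\bar\sigma d\sqrt\Lambda\,\log^{3/2}T+12\sum_j\mathbb E\|\beta_j\|+4\bar\sigma+2S.$$
Proposition 1(3) and (15) complete the proof. ∎

### Proofs of Theorems 2 and 4

Put $m=c_1b^2/(2T)$ and $\rho=3c_2/c_1$. For $i<j$ and $0\le j\le J$, condition (1) shows that
$$|B_j\cap\mathcal I_i|=\sum_{s\in\mathcal I_i}\mathbf 1\{s+D_s\in\mathcal I_j\}$$
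has mean $\nu\in[2m,\,2mc_2/c_1]$. If every such count is within $\nu/2$ of its mean, the schedule is $(m,\rho)$-spread.

In Theorem 2 we have $m\ge m_0$, and Chernoff's inequality bounds each failure probability by $2e^{-\nu/12}\le2e^{-m_0/6}$. In Theorem 4 we have $m\ge3m_0/(1-\lambda)$, and Lemma 3 with $v\le\nu$ bounds it by $2e^{-(1-\lambda)\nu/36}\le2e^{-m_0/6}$.

There are at most $T^2$ counts, so the schedule is spread with probability at least $1-1/T$. The remaining event contributes at most $2SL_g$ to the expected regret. Apply Theorem 1, using $b/\sqrt m=\sqrt{2T/c_1}$ and $m\ge\log T$. ∎

### Proof of Theorem 3

In this proof, constants depend only on $c_1,c_2$. This includes those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$.

**The instance.** Put $h=\log T$, $n=\lceil h^{10}\rceil$ and $d=n+2$. Let $f_0,\dots,f_{n+1}$ be the standard basis. Define
$$\Delta=\sqrt{d/\tau},\qquad a^2=\frac{\tau^2}{nd^2h^4T},\qquad\theta^*=\Delta f_0-n^{-1/2}\sum_{k=1}^nf_k-f_{n+1}.$$
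Since $\tau^2\ge Th^{36}$, for large $T$ we have $\Delta\le1$, $a\ge1$ and $\|\theta^*\|\le\sqrt3$.

For $v\in\operatorname{span}(f_1,\dots,f_n)$ with $\|v\|\le1/4$, let
$$z(v)=\|v\|f_0+v+\Big(\Delta\|v\|+v^\top\theta^*+\frac{\|v\|^2}{2a}\Big)f_{n+1}.$$
Then $\|z(v)\|\le4\|v\|\le1$ and $z(v)^\top\theta^*=-\|v\|^2/(2a)$. There are two contexts.

- Type 1 has probability $1/d$ and is $\{f_0,0\}$. Here $\pi_0$ plays $f_0$.
- Type 2 consists of $f_1,\dots,f_{n+1}$ and all the $z(v)$. Here $\pi_0$ is uniform on $f_1,\dots,f_{n+1}$.

Thus $\Sigma_0=I/d$. Each type 2 round of the warm-up costs at least $n^{-1/2}$, so $\mathbb ER_T\gtrsim\tau/h^5$. This proves the theorem when $\tau>T/8$. Assume from now on that $\tau\le T/8$.

**A typical event.** For $\tau<t\le T$, put $O_t=\{s:s+D_s<t\}$ and $\omega_t=\tau t/(dT)$. Note that $\omega_t\gtrsim h^{26}$. By (1), Chernoff's inequality and a union bound, the following hold for all such $t$ with probability $1-o(1)$.

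- (a) For each $k$, the number $N_k(t)$ of warm-up plays of $f_k$ in $O_t$ is $\asymp\omega_t$.
- (b) The number of type 1 rounds in $O_t\cap[1,4\tau]$ is $\lesssim\omega_t$.
- (c) For integers $\tau\le x\le2T$, we have $|O_t\cap[1,x]|\lesssim xt/T$. Summing over dyadic ranges gives $\sum_{s\in O_t,\,s>\tau}1/s\lesssim ht/T$.
- (d) If $t>4\tau$, the number of type 2 rounds in $O_t\cap(t/4,t/2]$ is $\gtrsim t^2/T$.
- (e) At least $T/(4d)$ type 1 rounds occur after round $4\tau$.

Define $u_t\in\operatorname{span}(f_1,\dots,f_n)$ by letting its $k$-th coordinate be the mean noise of the warm-up plays of $f_k$ in $O_t$. Condition on the delays and the warm-up actions, and suppose that (a) holds. For $\tau<s\le t$, the pairs $(u_s(k),u_t(k))$ are centered Gaussian and independent over $k$. Their variances are $1/N_k(s)$ and $1/N_k(t)$, and their covariance is $1/N_k(t)$.

By Bernstein's inequality, with probability $1-o(1)$, for all such $s$ and $t$,
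$$\Big|u_s^\top u_t-\sum_{k=1}^n\frac1{N_k(t)}\Big|\lesssim\sqrt{\frac{nh}{\omega_s\omega_t}}.$$
Consequently,
$$\|u_t\|\asymp\frac{h^5}{\sqrt{\omega_t}},\qquad a^2\|u_t\|^2\asymp\frac\tau{dh^4t},\qquad\frac{u_s^\top u_t}{\|u_s\|\|u_t\|}\ge c\sqrt{s/t}-O(h^{-9/2}).\tag{16}$$

Let $O_t'$ be $O_t$ with the warm-up plays of $f_1,\dots,f_n$ removed. Put $\zeta_t=\sum_{s\in O_t'}\epsilon_sX_s$. Apply Lemma 2 to each coordinate, taking the rewards in order of arrival. With probability $1-o(1)$, for all $t$,
$$\|\zeta_t\|^2\lesssim h\Big(d+\sum_{s\in O_t'}\|X_s\|^2\Big).\tag{17}$$
The rest of the argument is deterministic on the intersection of these events.

**Induction.** We claim that for every $\tau<t\le T$:

- (I) If round $t$ has type 2, the agent plays some $z(v_t)$ with $\|v_t-au_t\|\le h^{-5/4}a\|u_t\|$.
- (II) If round $t$ has type 1 and $t>4\tau$, the agent plays $0$.

Suppose that both hold before round $t$. Let $\mathcal Z_t$ be the set of type 2 rounds in $O_t$ after the warm-up. By (I), (16) and (c),
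$$\|v_s\|^2\asymp\frac\tau{dh^4s}\quad(s\in\mathcal Z_t),\qquad\sum_{s\in\mathcal Z_t}\|v_s\|^2\lesssim h^{-3}\omega_t.\tag{18}$$

The observed design matrix is $\Omega_t+Q_t$, where $Q_t=\sum_{s\in\mathcal Z_t}z(v_s)z(v_s)^\top$ and the diagonal matrix $\Omega_t$ counts plays of basis vectors. By (a), (b) and the induction hypothesis, its diagonal entries are $\asymp\omega_t$, and entries $1,\dots,n$ equal $N_k(t)$. By (17) and (18), we have $\operatorname{tr}Q_t\lesssim h^{-3}\omega_t$ and $\|\zeta_t\|\lesssim\sqrt{h\omega_t}$.

Let $e_t$ be the least squares estimate minus $\theta^*$. The normal equations read
$$(\Omega_t+Q_t)e_t=\Omega_tu_t+\zeta_t.\tag{19}$$
Hence $e_t-u_t=(\Omega_t+Q_t)^{-1}(\zeta_t-Q_tu_t)$, and by (16),
$$\|e_t-u_t\|\lesssim h^{-3}\|u_t\|.\tag{20}$$
In particular $\|e_t\|\lesssim h^{-8}$. The estimate therefore lies in the ball of radius 2, so it is the MLE with or without that constraint.

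*Proof of (I).* Since $\|e_t\|=o(n^{-1/2})$, the actions $f_1,\dots,f_{n+1}$ have negative estimated values and lose to $z(0)=0$. By (20), the estimated value of $z(v)$ is
$$\frac a2\|u_t\|^2-\frac1{2a}\|v-au_t\|^2+O\big(h^{-3}\|v\|\|u_t\|\big).$$
The choice $v=au_t$ is feasible by (16). Compare it with the maximizer $v_t$. The ratio $y=\|v_t-au_t\|/(a\|u_t\|)$ satisfies $y^2\lesssim h^{-3}(2+y)$. Thus $y\lesssim h^{-3/2}$, which gives (I) for large $T$.

*Proof of (II).* Let $t>4\tau$. Coordinate 0 of (19) is
$$\Omega_t(0,0)\,e_t(0)=\zeta_t(0)-\sum_{s\in\mathcal Z_t}\|v_s\|\,z(v_s)^\top e_t.$$
By (I), (16) and (20),
$$z(v_s)^\top e_t\ge\|v_s\|\|u_t\|\big(c\sqrt{s/t}-O(h^{-5/4})\big).$$
By (d) and (18), $\sum_{s\in\mathcal Z_t}\|v_s\|^2\sqrt{s/t}\gtrsim h^{-4}\omega_t$. The error terms are of smaller order, since $h^{-5/4}\sum_{s\in\mathcal Z_t}\|v_s\|^2\lesssim h^{-17/4}\omega_t$. Therefore
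$$\sum_{s\in\mathcal Z_t}\|v_s\|\,z(v_s)^\top e_t\gtrsim h^{-4}\omega_t\|u_t\|\asymp h\sqrt{\omega_t}.$$
This dominates $|\zeta_t(0)|\lesssim\sqrt{h\omega_t}$. For large $T$ it follows that
$$e_t(0)\le-ch/\sqrt{\omega_t}<-\omega_T^{-1/2}=-\Delta.$$
So $f_0$ has negative estimated value, and the agent plays $0$. This completes the induction.

By (II) and (e), with probability $1-o(1)$ the regret after the warm-up is at least $\Delta T/(4d)\gtrsim T/(h^5\sqrt\tau)$. Adding the cost of the warm-up proves the first inequality. The second follows from $\tau+T/\sqrt\tau\ge T^{2/3}$. ∎

### Proof of Theorem 5

**Part 1.** By the definition of $b_*$, we have $F(x)\ge x/\bar b^2$ for all integers $\bar b<x\le T$. Fix $i<j\le J$ and put $k=j-i$, so that $\bar b<kb\le T$.

A round of $\mathcal I_i$ with delay less than $kb$ reports by the end of $\mathcal I_j$. The number of such rounds is binomial with mean at least $kb^2/\bar b^2\ge2km_0$. It is less than $km_0$ with probability at most $e^{-m_0/4}$.

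Through batch $j$, the schedule requests at most $km_0$ rewards from $\mathcal I_i$. By a union bound over at most $T^2$ pairs, every request is met with probability at least $1-1/T$. The schedule is then $(m_0,1)$-spread, and Theorem 1 applies. The remaining event contributes at most $2SL_g$.

**Part 2.** Let $x$ attain the maximum defining $b_*$. Take the fixed action set $\{-1,1\}$, standard Gaussian noise, and $\theta^*=\pm\Delta$ with
$$\Delta=\tfrac12\min\big\{1,(xF(x))^{-1/2}\big\}.$$
In expectation, at most $xF(x)$ rewards arrive before round $x$. Each contributes $2\Delta^2$ to the Kullback–Leibler divergence between the two laws of the observed history. The divergence is thus at most $1/2$, and Pinsker's inequality bounds the total variation distance by $1/2$.

Under a uniformly random sign, the agent therefore errs with probability at least $1/4$ in each of the first $x$ rounds. Each error costs $2\Delta$. For one of the two signs, $\mathbb ER_T\ge x\Delta/2=b_*/4$. ∎
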